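# The Smallest Possible Nonlinear Overhead of Iterative Methods via Conformal Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a fixed-point operator is a linear contraction up to a quadratic residual. Its iteration count is then the count of the linearized iteration plus an overhead, which diverges as the starting point approaches the boundary of the ball of convergence. We ask how much of this overhead can be removed by using the operator in some other way. We determine, up to an additive constant, the number of evaluations needed by the best deterministic or randomized method. The overhead cannot be eliminated, but the plain iteration never attains its minimum. The optimal coefficient is given by the Green function of a neighborhood of the spectral set, of radius exactly $\sqrt2$ times the spectral gap. For symmetric linear parts and a small gap, it is of the order of the square root of the coefficient of the plain iteration.

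**Keywords:** fixed-point iterations, oracle complexity, convergence bounds, Green functions

## 1 Introduction

Local analyses of iterative methods often start from an operator $\mathcal F:\mathbb R^n\to\mathbb R^n$ that is affine up to a quadratic error around its fixed point $x^*$:
$$\|\mathcal F(x)-x^*-T(x-x^*)\|\le q\|x-x^*\|^2\quad\text{for all }x,\qquad \|T\|_2\le\rho. \tag{1}$$
Here $q>0$ and $0<\rho<1$. Refining a result of Polyak [2], Vu and Raich [1] studied the *plain iteration* $x_{k+1}=\mathcal F(x_k)$ through the scalar equation
$$a_{k+1}=\rho a_k+qa_k^2, \tag{2}$$
whose solution dominates $\|x_k-x^*\|$ if $a_0\ge\|x_0-x^*\|$.

Put $\mu=1-\rho$ and $\tau=qa_0/\mu$. For $\tau<1$, they proved that the number $K(\epsilon)$ of steps needed for $a_k\le\epsilon a_0$ is at most $\log(1/\epsilon)/\log(1/\rho)+c(\rho,\tau)$, with an explicit overhead $c(\rho,\tau)$. This overhead diverges as $\tau\to1$. Indeed, the classical linearization of (2) at its two fixed points gives
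$$K(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/\rho)}+\frac{\log\frac1{1-\tau}}{\log(2-\rho)}+O_\rho(1),\qquad 0<\epsilon\le\tfrac12. \tag{3}$$

Is the second term of (3) a property of the plain iteration, or of the problem (1) itself?

For the first term, the corresponding question is well understood. The plain iteration is optimal for general contractions in high dimension [3, 4]. For linear problems with a known spectral set, the best rate is given by a Green function [5, 6], and multistep methods carry linear rates over to nonlinear equations locally [7]. Park and Ryu [8] found the exact complexity of reducing the fixed-point residual of a contraction, and Jang and Ryu [9] showed that higher derivatives do not improve it. These results do not address the second term, which comes from the region where (1) barely guarantees any contraction. The closest work known to us is that of Vasin and Gasnikov [10]. They hide an enlarged spectrum in a relative gradient error and use potential theory to bound the linear rate from below.

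In this letter we find both terms for the best possible method. The lower bound combines a hidden spectrum, as in [10], with the random rotation technique of [11]. The upper bound combines semi-iterative methods [5] with weighted quadratic inequalities in the spirit of [12]. The new ingredient is an exact analysis of the escape from the boundary of the ball of convergence.

## 2 The Optimal Number of Evaluations

Let $\Sigma\subset\{z\in\mathbb C:|z|\le\rho\}$ be compact, convex and symmetric about the real axis. Assume that it contains $\rho$ and at least one other point. An *instance* consists of a dimension $n$, a point $x_0$, and an operator satisfying (1), such that
$$\{z^*Tz: z\in\mathbb C^n,\ \|z\|=1\}\subset\Sigma,\qquad \|x_0-x^*\|\le a_0=\tau\mu/q.$$
Every normal $T$ with spectrum in $\Sigma$ is allowed. The two main examples are:

1. If $\Sigma$ is the whole disk, then $T$ is any matrix with $\|T\|_2\le\rho$.
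2. If $\Sigma=[-\rho,\rho]$, then $T$ is any symmetric matrix of spectral radius at most $\rho$.

A *method* knows $\Sigma,q,\tau,\epsilon,n$ and $x_0$. It evaluates $\mathcal F$ at arbitrary points, chosen adaptively and possibly at random, and returns a point $\hat x$. Let $N^*(\epsilon,\tau)$ be the least number of evaluations with which some method achieves $\|\hat x-x^*\|\le\epsilon a_0$ with probability at least $1/2$ on every instance.

Write $g_\Gamma$ for the Green function of the exterior of a compact convex set $\Gamma$, with pole at infinity.

**Theorem 1.** *Let*
$$\Sigma'=\{z\in\mathbb C:\operatorname{dist}(z,\Sigma)\le\sqrt2\,(1-\rho)\}.$$
*There is a constant $C_\Sigma$, depending only on $\Sigma$, such that for all $0<\tau<1$ and $0<\epsilon\le1/2$,*
$$\left|N^*(\epsilon,\tau)-\frac{\log(1/\epsilon)}{g_\Sigma(1)}-\frac{\log\frac1{1-\tau}}{2\,g_{\Sigma'}(2-\rho)}\right|\le C_\Sigma. \tag{4}$$
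*The upper bound is attained by a deterministic method. The lower bound holds even if $T$ is required to be normal.*

The proof is in Appendix A. The first fraction in (4) is the cost of the linear problem, and the second is the unavoidable overhead.

The form of the overhead can be understood as follows. Scale the ball of convergence to have radius one, and put $\delta=x-x^*$. Near the boundary, the squared residual bound $\mu^2\|\delta\|^4$ is approximately $\mu^2(2\|\delta\|^2-1)$. A displacement orthogonal to $x^*-x_0$ can therefore be answered with an error of $\sqrt2\mu$ times its length, which thickens $\Sigma$ to $\Sigma'$. Along $x^*-x_0$, the relevant multiplier is the slope $2-\rho$ of (2) at its repelling point. Finally, the gain in distance is proportional to the square of the correlation of a search direction with $x^*-x_0$, which gives the factor $2$.

## 3 Contractive and Symmetric Linear Parts

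We now evaluate the overhead coefficient $\gamma_\Sigma=1/(2g_{\Sigma'}(2-\rho))$ in the two main examples. Put $R=\rho+\sqrt2\mu$.

**Theorem 2.** *For every $\Sigma$ we have $\gamma_\Sigma<1/\log(2-\rho)$. Moreover:*

*(i) If $\Sigma$ is the disk, then $g_\Sigma(1)=\log(1/\rho)$ and*
$$\gamma_\Sigma=\frac1{2\log\frac{2-\rho}{R}},\qquad \lim_{\rho\to1}\gamma_\Sigma\log(2-\rho)=\frac{2+\sqrt2}{4}.$$

*(ii) If $\Sigma=[-\rho,\rho]$, then $g_\Sigma(1)=\operatorname{arccosh}(1/\rho)$ and*
$$\log\frac{2-\rho+\sqrt{(2-\rho)^2-\rho R}}{R+\sqrt{R(R-\rho)}}\le\frac1{2\gamma_\Sigma}\le\operatorname{arccosh}\frac{2-\rho}{R}.$$
*In particular, $0.46\le\gamma_\Sigma\sqrt{1-\rho}\le1.2$ for $\rho$ close to $1$.*

The proof is in Appendix B. For $\rho=0.99$, the overhead coefficient of the plain iteration is about $100.5$. The optimal coefficient is about $86.0$ for general $T$, and lies between $4.6$ and $12$ for symmetric $T$.

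In case (i), the plain iteration has the optimal rate but a suboptimal overhead. The basic step of the optimal escape is
$$x_{k+1}=x_0+\frac{2-\rho}{R^2}\bigl(\mathcal F(x_k)-x_0\bigr).$$
Since $R^2<2-\rho$, this is Halpern's anchored iteration [13] with a *negative* weight on the anchor.

## 4 Conclusions

Under (1), the number of evaluations splits into a linear term and a nonlinear overhead even for the best method, and we have determined both coefficients. We have not tracked how $C_\Sigma$ grows as $\rho\to1$. The lower bound uses high dimension and the fact that (1) restricts only the size of the residual. If the dimension is fixed or the Jacobian has a prescribed Lipschitz constant, the upper bound still applies but need not be optimal.

## Appendix A. Proof of Theorem 1

After a translation and a scaling, $x_0=0$ and $q=\mu$, so that $\|x^*\|\le a_0=\tau$. Unless stated otherwise, constants depend only on $\Sigma$, and $C$ may change from line to line.

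Let $\Phi$ and $\Psi$ map the unit disk $\mathbb D$ conformally onto the exteriors of $\Sigma$ and $\Sigma'$, respectively, with a pole of positive residue at $0$. Both have real Laurent coefficients and extend continuously to the unit circle. Define $r_0,r\in(0,1)$ by $\Phi(r_0)=1$ and $\Psi(r)=1+\mu$. Then
$$g_\Sigma(1)=\log(1/r_0),\qquad g_{\Sigma'}(2-\rho)=\log(1/r).$$
The numerical range assumption gives
$$\|(z-T)^{-1}\|_2\le1/\operatorname{dist}(z,\Sigma),\qquad z\notin\Sigma. \tag{5}$$
For a sequence $(X_k)$, we write $\hat X=\sum_kX_k\zeta^k$ for its formal generating series.

The upper bound rests on two lemmas.

**Lemma 1.** *There is a constant $\theta<1$ such that a deterministic method finds a point within distance $\theta$ of $x^*$ using at most $\frac{\log(1/(1-\tau))}{2\log(1/r)}+C$ evaluations.*

**Lemma 2.** *There is a constant $a_*>0$ with the following property. Given a point within distance $a\le a_*$ of $x^*$, a deterministic method finds a point within distance $Cr_0^ka$ using $k$ evaluations.*

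For the lower bound, let $0<t<1$. A *$t$-chain of length $N$* consists of a finite-dimensional Euclidean space $H$, a normal operator $T_0$ with spectrum in $\Sigma$, a vector $u^*$ of norm $t$, and subspaces $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_N$. With $L(u)=u^*+T_0(u-u^*)$, we require
$$\operatorname{dist}(L(u),\mathcal V_{k+1})\le\mu\|u-u^*\|^2\qquad(u\in\mathcal V_k,\ k<N), \tag{6}$$
$$\operatorname{dist}(u^*,\mathcal V_N)>\epsilon t. \tag{7}$$

**Lemma 3.** *If a $t$-chain of length $N$ exists for some $t<\tau$, then $N^*(\epsilon,\tau)>N$.*

**Lemma 4.** *For $0<t<1$ and $0<\epsilon\le1/2$, there is a $t$-chain of length at least*
$$\frac{\log(1/\epsilon)}{\log(1/r_0)}+\frac{\log(1/(1-t))}{2\log(1/r)}-C.$$

These lemmas imply Theorem 1. If $\tau\le a_*$, apply Lemma 2 at the origin with $a=\tau$. Otherwise, apply Lemma 1 first. Each subsequent plain step multiplies the error by at most $\rho+\mu\theta<1$, so a bounded number of steps reduces it to $a_*<\tau$. Lemma 2 then gives the upper bound in (4). The lower bound follows from Lemmas 3 and 4 with $t=\tau^2$. ∎

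### A.1 Proof of Lemma 1

Define
$$h(x)=1-\|x-x^*\|^2,\qquad h_0=h(0)\ge1-\tau,\qquad \Delta(x)=h(x)-h_0=2\langle x,x^*\rangle-\|x\|^2.$$
The method maintains a unit vector $e$ and a known number $s$ with $\langle e,x^*\rangle\ge s$. It increases $s$ by a factor $1/r$ per evaluation. We assume $h_0\le1/4$ until the end of Step 4.

**Step 1: The information in one evaluation.** Put
$$v(x)=\frac{\mathcal F(x)-Tx}{\mu},\qquad w(x)=\frac{2(\mathcal F(x)-(1+\mu)x)}{\mu}.$$
The method can compute $w(x)$ and $v(0)$. Also put
$$b=\frac{(\rho-T)x^*}{\mu},\qquad b'=\frac{(\rho-T^\top)x^*}{\mu},\qquad \beta=\langle b,x^*\rangle^{1/2}.$$
Since $\|T\|_2\le\rho$, the number $\beta$ is real, and expanding the squares gives $\|b\|^2,\|b'\|^2\le(2\rho/\mu)\beta^2$.

Condition (1) says that $\|v-b-x^*\|^2\le(1-h)^2$. Expanding both sides yields
$$2\langle v-2x,x^*\rangle\ge\|v-b\|^2-2\|x\|^2+2\beta^2+h_0-h^2.$$
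Here $h^2\le2h_0^2+2\Delta^2\le h_0+2\Delta^2$. Moreover, $\langle w,x^*\rangle=2\langle v-2x,x^*\rangle-2\langle x,b'\rangle$. Consequently,
$$\langle v(0),x^*\rangle\ge\beta^2,\qquad \langle w,x^*\rangle\ge\|v\|^2-2\|x\|^2-2\Delta^2-C\beta(\|v\|+\|x\|). \tag{8}$$

**Step 2: The escape iteration.** Write $\Psi(\zeta)=\sum_{j\ge-1}\psi_j\zeta^j$. Given a seed $d\in\mathbb R^n$, a *run* starts from $X_0=0$ and $Y_0=\mu d$, and computes
$$\psi_{-1}X_{k+1}=Y_k-\sum_{j=0}^k\psi_jX_{k-j}\quad(k\ge0),$$
$$x_k=r^{-k}X_k,\qquad Y_k=r^k\mathcal F(x_k)\quad(k\ge1).$$
Thus $\Psi\hat X=\hat Y$. Define
$$V_k=\frac{Y_k-TX_k}{\mu},\qquad W_k=\frac{2(Y_k-\Psi(r)X_k)}{\mu},\qquad Z_k=r^{-k}\sum_{j<k}r^jW_j,$$
$$S_k=\sum_{j<k}\bigl(\|V_j\|^2-2\|X_j\|^2\bigr),\qquad \sigma_k=\max(\|X_k\|,\|Z_k\|),\qquad p_k=r^k\langle Z_k,x^*\rangle.$$
The method knows $Z_k$ and $\sigma_k$ after $k-1$ evaluations. We claim that there is a constant $0<\kappa\le1$ such that, for all $k\ge1$,
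$$S_k\ge\kappa\sigma_k^2,\qquad \|V_k\|\le C(\sigma_k+\sigma_{k+1}),\qquad r^{2k}|\langle x_k,x^*\rangle|\le C\sum_{j=1}^kr^{k-j}|p_j|. \tag{9}$$

For the first inequality, note that $\hat X=\mu(\Psi-T)^{-1}\hat V$. The matrix function $\mu(\Psi-T)^{-1}$ is analytic in $\mathbb D$ and vanishes at $0$. By (5), its norm is at most $1/\sqrt2$. Put
$$\hat X'=\mu(\Psi-T)^{-1}\sum_{j<k}V_j\zeta^j.$$
Then $X'_j=X_j$ for $j\le k$, and Parseval's identity gives
$$S_k\ge2\sum_{j\ge k}\|X'_j\|^2\ge2\|X_k\|^2.$$
Evaluate $\hat X'$ at $\zeta=r$ and use $W_j=2V_j-\frac2\mu(\Psi(r)-T)X_j$. This gives
$$Z_k=\frac2\mu(\Psi(r)-T)\sum_{j\ge k}r^{j-k}X'_j,$$
so $\|Z_k\|^2\le CS_k$ by Cauchy–Schwarz.

The second inequality follows from the same expression for $W_j$ and the identity $W_k=rZ_{k+1}-Z_k$. That identity also gives
$$\hat X=\frac{\mu(r-\zeta)}{2\zeta(\Psi(\zeta)-\Psi(r))}\,\hat Z.$$
The scalar factor is analytic and bounded in $\mathbb D$, because $\Psi$ is univalent and $\Psi(r)\notin\Sigma'$. Its Taylor coefficients are therefore bounded. Taking inner products with $x^*$ proves the third inequality.

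**Step 3: The gain from one run.** Put $M=5/\kappa$. We choose constants $A$ and $s_0\le\min(1/M,1/10)$ below. The constants $C$ in this step do not depend on these choices. Suppose that $s>0$ and
$$\|e\|=1,\qquad \langle e,x^*\rangle\ge s,\qquad 5A\|v(0)\|\le s<s_0. \tag{10}$$
Start a run with $d=\frac s2e+Av(0)$. Stop at the first $m\ge1$ for which $\sigma_m>Ms$ or $r^{-m}s\ge s_0$.

We have $p_1=2\langle d,x^*\rangle$ and $S_1=\|d\|^2\le s^2/2$. By (8),
$$p_1-S_1\ge s^2/2+2A\beta^2. \tag{11}$$
Next, sum the second inequality of (8) at the points $x_k$ with weights $r^{2k}$. We obtain
$$p_j-S_j\ge p_i-S_i-E\qquad(1\le i\le j\le m), \tag{12}$$
where $E=E_1+E_2$ and
$$E_1=C\beta\sum_{k=1}^{m-1}r^k(\|V_k\|+\|X_k\|),\qquad E_2=2\sum_{k=1}^{m-1}r^{2k}\Delta(x_k)^2.$$

By (9) and the stopping rule, $E_1\le C\beta(Ms+\sigma_m)$. We can therefore fix $A$ so large that
$$2E_1\le s^2/8+\kappa\sigma_m^2/2+2A\beta^2. \tag{13}$$

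To estimate $E_2$, put $D=|p_m|+E+M^2s^2$. For $1\le j<m$, relations (9), (11) and (12) give
$$-E\le p_j\le p_m+E+2(m-j)M^2s^2.$$
Hence $|p_j|\le2(m-j)D$. For $1\le k<m$, the third inequality of (9) now yields
$$r^{2k}|\Delta(x_k)|\le C(m-k)D.$$
The stopping rule also gives $\|x_k\|\le Ms_0r^{m-1-k}\le1$, so that $|\Delta(x_k)|\le3Ms_0r^{m-1-k}$. Multiplying the two bounds and summing over $k$ shows that $E_2\le CMs_0D$.

Fix $s_0$ so small that $E_2\le D/(16M^2)$. Solving for $E$ gives
$$E\le2E_1+|p_m|/8+s^2/8.$$
Combining this with (9) and (11)–(13), we find
$$p_m+|p_m|/8\ge\kappa\sigma_m^2/2+s^2/4.$$
It follows that $p_m\ge(\sigma_m^2+s^2)/M$. In particular $Z_m\ne0$, and $e'=Z_m/\|Z_m\|$ satisfies
$$\langle e',x^*\rangle\ge r^{-m}\max(\sigma_m,s)/M.$$

Put $s'=r^{-m}s$. If $s'<s_0$, the run stopped because $\sigma_m>Ms$, so $(e',s')$ again satisfies (10) and we start a new run. If $s'\ge s_0$, then $\langle e',x^*\rangle\ge s_0/M$ and we stop.

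**Step 4: Initialization and output.** Let $y=\mathcal F(0)=\mu v(0)$. Since $\|y-x^*\|\le\|x^*\|$, the parallelogram law gives $h(y/2)\ge h_0+\|y\|^2/4$. Also, whenever $h(x)\ge0$, condition (1) and the inequality $(\rho+\mu a)^2\le\rho+\mu a^2$ give
$$h(\mathcal F(x))\ge h(x)+\mu h(x)(1-h(x)).$$
After $m_0$ plain steps from $y/2$, we thus reach a point $x$ with
$$h(x)\ge\min\bigl\{1/2,\ (1+\mu/2)^{m_0}(h_0+\|y\|^2/4)\bigr\}.$$
Set
$$s=\min\bigl\{1/2,\ \max(\sqrt{1-\tau},\,5A\|v(0)\|)\bigr\}.$$
For a large enough constant $m_0$, we have $\Delta(x)\ge s^2$. Then $x\ne0$ and $2\langle x,x^*\rangle\ge s^2+\|x\|^2\ge2s\|x\|$. So $e=x/\|x\|$ satisfies $\langle e,x^*\rangle\ge s$.

If $s<s_0$, condition (10) holds and we perform the runs of Step 3. Their lengths sum to at most
$$1+\frac{\log(s_0/s)}{\log(1/r)}\le1+\frac{\log(1/(1-\tau))}{2\log(1/r)}.$$
Whether or not runs are needed, we obtain a unit vector $e$ with $\langle e,x^*\rangle\ge s_0/M$. The output $(s_0/M)e$ has squared distance at most $1-(s_0/M)^2$ from $x^*$.

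Finally, suppose $h_0>1/4$. The method acts in the same way, using any unit vector if it has to normalize zero. The bound on the number of evaluations follows from the stopping rules alone. The output is within distance $\sqrt3/2+1/10<0.97$ of $x^*$. ∎

### A.2 Proof of Lemma 2

Translate the given point to the origin, so that $\|x^*\|\le a$.

**Step 1: Weights.** Define real numbers $\pi_k$ by $\hat\pi=1/(\zeta(\Phi-1))$. The only singularity of this function in $\mathbb D$ is a simple pole at $r_0$, so $\pi_kr_0^k$ has a nonzero limit.

No $\pi_k$ vanishes. Clearly $\pi_0\ne0$. If $\pi_k=0$ for some $k\ge1$, then $Q=\sum_{j<k}\pi_j\zeta^j$ satisfies $(\Phi-1)Q=1/\zeta+O(\zeta^k)$. Hence $(\Phi-1)|Q|^2$ has mean zero on every circle in $\mathbb D$ centered at $0$. This is impossible, since $\operatorname{Re}\Phi<1$ near the unit circle. We conclude that $|\pi_k|\ge r_0^{-k}/C$.

**Step 2: Iteration.** Define $x_k$ recursively by
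$$X_k=\pi_kx_k,\qquad Y_k=\pi_k\mathcal F(x_k),\qquad X_0=0,\qquad \Phi\hat X=\hat Y.$$
Put $D_k=X_k-\pi_kx^*$ and $U_k=Y_k-\pi_kx^*-TD_k$. Then
$$\hat D=[\zeta(\Phi-T)]^{-1}(-x^*+\zeta\hat U),\qquad \|U_k\|\le Cr_0^k\|D_k\|^2, \tag{14}$$
where the inequality follows from (1). The matrix function in (14) is analytic in $\mathbb D$. Cauchy's estimate on $|\zeta|=r_0^{1/3}$ and (5) give
$$\|D_k\|\le Cr_0^{-k/3}\Bigl(a+\sum_{j<k}\|U_j\|\Bigr).$$
As long as the sum is at most $a$, we get $\|U_k\|\le Cr_0^{k/3}a^2$. For small enough $a_*$, induction therefore shows that $\sum_j\|U_j\|\le a$.

**Step 3: Output.** The Faber polynomials $\mathsf P_k$ of $\Sigma$ are defined by
$$\frac{-\zeta\Phi'(\zeta)}{\Phi(\zeta)-z}=\sum_k\mathsf P_k(z)\zeta^k.$$
Beckermann [14] proved that $\|\mathsf P_k(T)\|_2\le2$ whenever the compact convex set $\Sigma$ contains the numerical range of $T$.

Let $G_k$ be the coefficient of $\zeta^k$ in $-\zeta^2\Phi'\hat X$. It is known after $k$ evaluations. Multiplying (14) by $-\zeta^2\Phi'$ gives
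$$G_k-\mathsf P_k(1)x^*=-\mathsf P_k(T)x^*+\sum_{j<k}\mathsf P_{k-1-j}(T)U_j.$$
The right side has norm at most $4a$. The pole at $r_0$ shows that $\mathsf P_k(1)r_0^k\to1$. Hence $G_k/\mathsf P_k(1)$ is within $8r_0^ka$ of $x^*$ once $k$ exceeds a constant. For smaller $k$, return the origin. ∎

### A.3 Proof of Lemma 3

Scale the chain by $\tau/t$. Then $\|u^*\|=\tau$, condition (6) holds with $q'=\mu t/\tau<\mu$ in place of $\mu$, and $\operatorname{dist}(u^*,\mathcal V_N)>\epsilon\tau$. Choose an orthonormal basis $e_1,\dots,e_D$ of $H$ adapted to the chain, and let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$.

**Step 1: The instances.** For an isometric embedding $J:H\to\mathbb R^n$, put
$$x^*=Ju^*,\qquad T=JT_0J^\top+\rho(I-JJ^\top).$$
This $T$ is normal with spectrum in $\Sigma$. Fix a small $\xi>0$. The *level* of $x\in\mathbb R^n$ is the least $k<N$ such that $|\langle x,Je_i\rangle|\le\xi\|x\|$ for all $e_i\notin\mathcal V_k$. If $x$ has level $k$, set
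$$\mathcal F(x)=\rho x+J\bigl(\Pi_{k+1}L(u)-\rho u\bigr),\qquad u=\Pi_kJ^\top x. \tag{15}$$
If $x$ has no level, set $\mathcal F(x)=x^*+T(x-x^*)$.

We check (1) in the first case. Put $a=\|x-x^*\|$ and $\xi'=\sqrt D\,\xi$. Since $\|u-J^\top x\|\le\xi'(1+a)$, we have
$$\epsilon\tau<\|u-u^*\|\le a+\xi'(1+a),$$
$$\|\mathcal F(x)-x^*-T(x-x^*)\|\le q'\bigl(a+\xi'(1+a)\bigr)^2+2\xi'(1+a).$$
For small $\xi$, the first line forces $a\ge\epsilon\tau/2$. Because $q'<\mu$, the second bound is then at most $\mu a^2$ once $\xi$ is small enough. We also require $\operatorname{dist}(u^*,\mathcal V_N)>\epsilon\tau+2\xi'$. This choice of $\xi$ does not depend on $n$ or $J$.

**Step 2: Random embedding.** Consider a method with $N$ evaluations, fix its random choices, and draw $J$ uniformly. Denote its queries by $z_0,\dots,z_{N-1}$ and its output by $z_N$.

In a simulated execution, answer $z_k$ by (15), but ignore all $e_i\notin\mathcal V_k$ when computing its level. This level is at most $k$, so the answer depends only on $z_k$ and $J|_{\mathcal V_{k+1}}$. By induction, $z_k$ depends only on $J|_{\mathcal V_k}$.

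Conditionally on $J|_{\mathcal V_k}$, each $Je_i$ with $e_i\notin\mathcal V_k$ is a uniform unit vector in a subspace of dimension at least $n-D$. By Markov's inequality,
$$\Pr\bigl(|\langle z_k,Je_i\rangle|>\xi\|z_k\|\bigr)\le\frac1{\xi^2(n-D)}.$$
For large $n$, with probability greater than $1/2$, none of these events occurs for any $k\le N$. The simulated and true executions then coincide.

On this event, $\|z_N-x^*\|\le\epsilon\tau$ would imply $\|z_N\|\le2$, and hence $\operatorname{dist}(u^*,\mathcal V_N)\le\epsilon\tau+2\xi'$. This contradicts the choice of $\xi$. Averaging over the method's random choices, we find a $J$ for which it fails with probability greater than $1/2$. ∎

### A.4 Proof of Lemma 4

**Step 1: Spectral blocks.** Fix a degree bound larger than the length of the chain to be built. If $P$ is a polynomial of degree at most $k$, then $\zeta^kP(\Psi(\zeta))$ is analytic in $\mathbb D$ and continuous on its closure. Applying Cauchy–Schwarz to its Taylor series gives
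$$r^{2k}|P(1+\mu)|^2\le\frac1{1-r^2}\int_0^{2\pi}|P(\Psi(e^{i\theta}))|^2\frac{d\theta}{2\pi}.$$
The integral is a positive definite form on the finite-dimensional space of polynomials within the degree bound. It is therefore at most twice its Riemann sum over the roots of unity of a large enough order.

Consider the real Euclidean space of complex functions $\phi$ on these roots with $\phi(\bar\omega)=\overline{\phi(\omega)}$, under the mean-square norm. Let $f\equiv1$, and let $B$ be multiplication by $\Psi(\omega)$. Let $T'$ be multiplication by the point of $\Sigma$ nearest to $\Psi(\omega)$. Repeating the construction with $\Phi$ gives a space $H_*$, an operator $B_*$ and a unit vector $f_*$.

Both $T'$ and $B_*$ are normal with spectrum in $\Sigma$. For real $P$ of degree at most $k$, within the degree bound, we have
$$|P(1+\mu)|\le Cr^{-k}\|P(B)f\|,\qquad |P(1)|\le Cr_0^{-k}\|P(B_*)f_*\|,\qquad \|B-T'\|_2\le\sqrt2\mu. \tag{16}$$

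**Step 2: Parameters.** With constants $C_0\ge1$ and $\vartheta_*\le\mu/16$ to be fixed in Step 3, put
$$\eta=1-t^2,\qquad \vartheta_k=\sqrt{C_0\eta}\,r^{-k},\qquad \alpha_k=(2\eta+500\vartheta_k^4)^{1/2}.$$
Let $m$ be the largest integer with $\vartheta_m\le\vartheta_*$. Then
$$m\ge\frac{\log(1/(1-t))}{2\log(1/r)}-C. \tag{17}$$

If $m\le0$, the second term in the lemma is bounded, and a linear example suffices. Take $H=H_*$, $T_0=B_*$, $u^*=tf_*$ and
$$\mathcal V_k=\{u^*-P(B_*)u^*:\deg P\le k,\ P(1)=1\}.$$
Then $L(\mathcal V_k)\subset\mathcal V_{k+1}$, and (16) gives $\operatorname{dist}(u^*,\mathcal V_k)\ge tr_0^k/C$.

Now assume $m\ge1$. Let $H'$ be the direct sum of $m$ copies of the first block, with distinguished vectors $f_0,\dots,f_{m-1}$. With a new unit vector $e$, set
$$H=\mathbb Re\oplus H'\oplus H_*,\qquad T_0=\rho\oplus T'^{\oplus m}\oplus B_*,\qquad u^*=te.$$
Thus $L(u)=T_0u+\mu te$.

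**Step 3: The chain near the boundary.** On $\mathbb Re\oplus H'$, define
$$\tilde T=(1+\mu)\oplus B^{\oplus m},\qquad d_j=\alpha_je+f_j,$$
$$\mathcal V_k=\operatorname{span}\{\tilde T^id_j:i+j<k\}\qquad(0\le k\le m).$$
Write $u\in\mathcal V_k$ as $ce+w$ with $w\in H'$. By (16) and Cauchy–Schwarz,
$$c^2\le C\sum_{j<k}\alpha_j^2r^{-2(k-j)}\|w\|^2\le C_1\eta r^{-2k}(1+C_0\vartheta_k^2)\|w\|^2,$$
where $C_1\ge1$ does not depend on $C_0$. Fix $C_0=2C_1$ and $\vartheta_*=\min(\mu/16,C_0^{-1/2})$. Then
$$|c|\le\vartheta_k\|w\|,\qquad \eta\le\vartheta_k^2,\qquad \alpha_k\le1\qquad(0\le k\le m). \tag{18}$$

We verify (6) for $k<m$. Put $g=t-2c$ and $\nu=\|u\|^2$, so that $\|u-u^*\|^2=tg+\nu$. For every real $\lambda$, the vector $\tilde Tu+\mu\lambda d_k$ lies in $\mathcal V_{k+1}$. Since $w$ has no component in the block containing $f_k$, (16) gives
$$\mu^{-2}\|\tilde Tu+\mu\lambda d_k-L(u)\|^2\le(\lambda\alpha_k-g)^2+\lambda^2+2\nu.$$
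The minimum over $\lambda$ is $g^2/(1+\alpha_k^2)+2\nu$. This is at most $(tg+\nu)^2$ precisely when
$$2\nu(\eta+2tc)-\nu^2\le g^2\Bigl(\frac{\alpha_k^2}{1+\alpha_k^2}-\eta\Bigr). \tag{19}$$
The right side of (19) is at least $250\vartheta_k^4g^2$. We use (18) in two cases.

- If $\sqrt\nu\ge5\vartheta_k$, the left side is at most $\nu(2\vartheta_k^2+4\vartheta_k\sqrt\nu-\nu)\le0$.
- Otherwise $|c|\le5\vartheta_k^2$, and the left side is at most $(\eta+2|c|)^2\le121\vartheta_k^4$. Also $g\ge1-11\vartheta_*^2$, so $g^2\ge1/2$.

Thus (19), and hence (6), holds for $k<m$.

**Step 4: The chain near the fixed point.** By (18), there is a vector $\varphi\in H'$ with $\|\varphi\|\le\vartheta_*$ such that $c=\langle\varphi,w\rangle$ on $\mathcal V_m$. Enlarge $\mathcal V_m$ and continue the chain by setting, for $k\ge0$,
$$\mathcal V_{m+k}=\Bigl\{\bigl(\langle\varphi,w\rangle+P(1)\bigr)e+w+\tfrac14P(B_*)f_*:\ w\in H',\ \deg P\le k\Bigr\}.$$
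The enlargement preserves (6) at index $m-1$.

Let $u\in\mathcal V_{m+k}$ correspond to $(w,P)$, and put $c=\langle u,e\rangle$ and $a=\|u-u^*\|$. Let $\tilde u\in\mathcal V_{m+k+1}$ correspond to $(T_0w,zP(z))$. Direct subtraction gives
$$L(u)-\tilde u=\bigl(\mu(t-c)+\langle\varphi,w-T_0w\rangle\bigr)e.$$

Let $e^\perp$ be the component of $e$ orthogonal to $\mathcal V_{m+k}$, and put $\sigma=\|e^\perp\|$. Taking $w=0$ and $P=1$ shows that $\sigma\le1/4$. Write $u-u^*=y-te^\perp$ with $y\in\mathcal V_{m+k}$. Then $a^2=\|y\|^2+t^2\sigma^2$ and $|t-c|\le\|y\|+t\sigma^2$. Hence
$$t\sigma\le a,\qquad t\sigma|t-c|\le\tfrac12a^2+\sigma a^2\le\tfrac34a^2.$$
Using $\|w\|\le a$, $2\vartheta_*\le\mu/8$ and $t\ge1-\eta\ge7/8$, we conclude that
$$\operatorname{dist}(L(u),\mathcal V_{m+k+1})\le\sigma\bigl(\mu|t-c|+2\vartheta_*a\bigr)\le\frac{7\mu}{8t}a^2\le\mu a^2.$$
This is (6).

**Step 5: Length.** For $u\in\mathcal V_j$ with $j<m$, (18) gives $t\le|t-c|+|c|\le(1+\vartheta_*)\|u-u^*\|$. So (7) holds at all these indices, because $\epsilon\le1/2$. For $u\in\mathcal V_{m+k}$, (16) gives
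$$t\le|t-c|+|\langle\varphi,w\rangle|+|P(1)|\le Cr_0^{-k}\|u-u^*\|.$$
So (7) also holds at index $m+k$ whenever $r_0^k>C\epsilon$. Together with (17), this gives the stated length. ∎

## Appendix B. Proof of Theorem 2

The Green function of $\{|z|\le R\}$ is $\log(|z|/R)$. This gives the formulas in (i), and the limit follows from
$$\log\frac{1+\mu}{R}=(2-\sqrt2)\mu+O(\mu^2).$$
Since $2\sqrt2<3$, we have $R^2<(\rho+\mu)(\rho+2\mu)=2-\rho$. Hence $\gamma_\Sigma<1/\log(2-\rho)$ for the disk. Enlarging a set decreases its Green function, so the same inequality holds for every $\Sigma$.

In case (ii), the value of $g_\Sigma(1)$ is the standard formula for a segment. The set $\Sigma'$ contains $[-R,R]$, which gives the upper bound on $1/(2\gamma_\Sigma)$. By Cauchy–Schwarz, the support function of $\Sigma'$ satisfies
$$\rho|\cos\theta|+(R-\rho)\le\sqrt{R^2\cos^2\theta+R(R-\rho)\sin^2\theta}.$$
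Thus $\Sigma'$ lies in the ellipse with semi-axes $R$ and $\sqrt{R(R-\rho)}$. The Green function of this ellipse at $2-\rho$ is the stated lower bound. As $\mu\to0$, the two bounds are asymptotic to
$$\Bigl(\sqrt{4-\sqrt2}-2^{1/4}\Bigr)\sqrt\mu\qquad\text{and}\qquad\sqrt{4-2\sqrt2}\,\sqrt\mu.$$
This proves the last assertion. ∎

For completeness we also justify (3). With $q=\mu$, equation (2) can be written both as
$$1-a_{k+1}=(1+\mu a_k)(1-a_k)\qquad\text{and as}\qquad a_{k+1}=(\rho+\mu a_k)a_k.$$
While $a_k>1/2$, the numbers $1-a_k$ grow geometrically and so have a bounded sum. They therefore stay within a constant factor of $(1-\tau)(1+\mu)^k$. Afterwards the $a_k$ decay geometrically and have a bounded sum, so $j$ further steps multiply them by $\rho^j$ up to a constant factor. Adding the durations of the two stages gives (3).
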